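# Minimax rates for the density-weighted average derivative under i.i.d. design and stationary Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether serial dependence in the noise of a regression model can make the density-weighted average derivative easier to estimate, and by how much. The design is i.i.d. and independent of the noise. Its unknown density is $\gamma$-Hölder, $0<\gamma\le1$, and comparable to a Beta$(\kappa+1,\kappa+1)$ density with $\kappa\ge1$. The regression function is $\beta$-Hölder with $\beta\ge3/2$. For every stationary Gaussian noise with known covariance, we determine the minimax mean absolute error, up to constant factors in the risk and in the sample size. It is
$$n^{-1/2}+n^{-4\gamma/(4\gamma+1)}+N_n^{-(\beta+\gamma-1)/(2\beta)},$$
where $N_n$ is an effective sample size governed by the small eigenvalues of the noise covariance. No mixing condition is needed. White noise is least favourable, and dependence can improve the rate by a power of $n$. For instance, when $\beta=2$, the rate $1/\sqrt n$ requires $\gamma=1$ under white noise, but only $\gamma\ge1/4$ under differenced white noise.

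**Key words and phrases:** Density-weighted average derivative, Minimax rate, Stationary noise, Interpolation error, Wavelets, Random design.

**AMS Subject Classifications:** 62G08, 62G20, 62M10.

## 1 Introduction

We observe
$$Y_i=f(X_i)+\xi_i,\qquad i\in\{1,\ldots,n\},\tag{1.1}$$
where the $X_i$ are i.i.d. with unknown density $g$ on $[0,1]$, and $(\xi_t)_{t\in\mathbb Z}$ is a centred stationary sequence independent of the design. The target is the density-weighted average derivative
$$\delta=\int_0^1g^2(x)f'(x)\,dx,\tag{1.2}$$
which Powell *et al.* (1989) introduced to estimate the coefficients of index models.

For independent data, the kernel theory has been refined by Schafgans and Zinde-Walsh (2010) and Cattaneo *et al.* (2014, 2023), among others. Robinson (1989) treated absolutely regular observations, and Cheng and Robinson (1994) treated long memory. Chesneau *et al.* (2013) proposed a wavelet estimator whose Mean Absolute Error (MAE) is $O(1/\sqrt n)$ under summable $\rho$-mixing and $O(\sqrt{\ln n/n})$ under geometric $\alpha$-mixing. They tested it in model (1.1), with Beta designs and Gaussian autoregressive noise. These works take $g$ differentiable and regard dependence as something to be withstood.

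The simulation model of Chesneau *et al.* (2013) suggests a different question. *Which feature of the noise determines the difficulty of estimating $\delta$, and can dependence reduce that difficulty?*

The closest results concern $f$ itself. With an equispaced design, the rate depends on the noise spectrum near zero (Hall and Hart (1990), Schmidt-Hieber (2014)). With a random design and homoscedastic noise, long memory essentially affects only the overall level of $f$ (Efromovich (1999), Yang (2001); see also Kulik and Raimondo (2009)). Apart from this level, Yang (2001) shows that the i.i.d. rate is minimax when the inverse covariance matrix has trace of order $n$. Exploiting the covariance is known to improve asymptotic variances by a constant factor (Wang (2003), Xiao *et al.* (2003), Linton and Mammen (2008)).

We place no restriction on the stationary covariance. Let $\Sigma_n$ be the covariance matrix of $(\xi_1,\ldots,\xi_n)$, let $\beta\ge3/2$ and $\gamma\in(0,1]$ be the Hölder exponents of $f$ and $g$, and define $N_n$ by
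$$N_n=\operatorname{tr}\big(\Sigma_n+N_n^{-2\beta/(2\beta+1)}I\big)^{-1}.\tag{1.3}$$
Set
$$s=\beta+\gamma-1,\qquad \varepsilon_n=n^{-\min(1/2,\;4\gamma/(4\gamma+1))},\qquad r_n=\varepsilon_n+N_n^{-s/(2\beta)}.\tag{1.4}$$
For Beta-type designs and known covariance, we prove that the minimax MAE $\mathcal R_n$ satisfies
$$\mathcal R_{4n}\le Cr_n\quad\text{for every noise},\qquad \mathcal R_n\ge c\,r_{2n}\quad\text{for Gaussian noise},$$
with constants that are uniform over all covariances with variance at most one. The ratio $N_n/n$ is bounded below. It diverges exactly when the reciprocal of the spectral density is not integrable, and it can grow polynomially. To our knowledge, the rate (1.4) for $\gamma<1$ has not been published even for white noise. The same method gives minimax rates for $f$, up to an additive constant, that can be polynomially faster than the i.i.d. rate.

The mechanism is as follows. The sequence $f(X_i)$ is white, so it remains visible in every direction in which the noise is small. The gain is limited by the unresolved fine detail of $f$, which acts as an additional white noise. Equation (1.3) balances these two effects.

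Section 2 fixes the notation and Section 3 constructs the estimator. The assumptions are listed in Section 4, the results in Section 5 and some examples in Section 6. Section 7 contains the proofs.

## 2 Preliminaries and Definitions

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\preceq$ for the order of symmetric matrices, and $\varrho(x)=\min(x,1-x)$. All statements are for $n$ large enough. This threshold and the positive constants $c,C$ may depend on the parameters in Section 4, on the wavelet, and on $\eta$ or $\bar\nu$ when these appear. Except in Corollaries 5.1 and 5.2, they do not depend on the law of the noise.

### 2.1 Wavelets kept away from the boundary

Let $\phi$ and $\psi$ be compactly supported $\mathcal C^1$ Daubechies functions on $\mathbb R$, where $\psi$ has more than $\beta$ vanishing moments. Put $\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k)$, and likewise for $\psi$. For $K=2^J$, let $\Lambda$ be the set of $k$ such that the support of $\phi_{J,k}$ meets $[0,1]$.

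If this support lies in $[1/K,1-1/K]$, set $\tilde\phi_k=\phi_{J,k}$. Only a bounded number of indices remain. For those near $0$, set $\tilde\phi_k(x)=K^{1/2}\varpi_k(Kx)$, where $\varpi_k$ is a fixed $\mathcal C^1$ function supported in $[1,2]$ with the same moments of order at most $\beta$ as $\phi(\cdot-k)$. Proceed in the same way near $1$. Every $\tilde\phi_k$ is then supported in $[1/K,1-1/K]$.

### 2.2 The effective sample size

Suppose that $\mathbb V(\xi_1)\le1$. Let $\lambda_1\le\cdots\le\lambda_n$ be the eigenvalues of $\Sigma_n$, and put
$$T_n(\tau)=\sum_{k=1}^n\frac{\tau^2}{\lambda_k+\tau^2},\qquad\tau>0.$$
This function is continuous and nondecreasing, with values in $(0,n]$.

**Definition 2.1** *We denote by $m_n$ the unique solution of $T_n(m^{-\beta})=m$. The effective sample size is $N_n=m_n^{2\beta+1}$.*

This is equivalent to (1.3). Jensen's inequality gives $m_n+N_n\ge n$, with equality for white noise of variance one. Hence
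$$N_n\ge n/2.\tag{2.1}$$

The spectral measure is normalized by $\operatorname{Cov}(\xi_0,\xi_k)=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ik\omega}\mu(d\omega)$. We denote by $S$ the density of its absolutely continuous part.

## 3 A new estimator for $\delta$

The estimator uses $4n$ observations, divided into two consecutive blocks of length $2n$.

### 3.1 Cleaning the responses

Given $m\le m_n$, and with $\kappa$ as in **H3** below, put
$$\tau=m^{-\beta},\qquad b=(m/n)^{2/(2\kappa+1)},\qquad D=[b,1-b].$$

*Step 1: a weight matrix.* Let
$$A^\circ=\frac{m}{T_n(\tau)}\,\tau^2(\Sigma_n+\tau^2I)^{-1}.$$
For $t\in\{1,\ldots,n\}$, place $A^\circ$ on the rows and columns $t,\ldots,t+n-1$ of a zero matrix of order $2n$. Let $\bar A$ be the average of these $n$ matrices.

In each block, let $\mathcal J=\{i:X_i\in D\}$. Let $P$ be the orthogonal projector whose kernel is spanned by $\bar A^{1/2}\mathbf 1$ and the columns of $\bar A^{1/2}$ with index outside $\mathcal J$. The weight matrix of the block is $A=\bar A^{1/2}P\bar A^{1/2}$.

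**Proposition 3.1** *We have $A\mathbf 1=0$, and the rows of $A$ outside $\mathcal J$ vanish. Moreover,*
$$0\preceq A\preceq I,\qquad A^{1/2}\Sigma_{2n}A^{1/2}\preceq\tau^2I,\qquad A_{ii}\le m/n,\qquad\operatorname{tr}A\le m.\tag{3.1}$$
*If $\operatorname{Card}(\mathcal J^c)\le m/2-1$, then $\operatorname{tr}A\ge m/2$ and at least $n/4$ indices satisfy $A_{ii}\ge m/(8n)$.*

*Step 2: a pilot, from the first block.* Cut $D$ into $\lfloor c_0m/\lceil\beta\rceil\rfloor$ equal intervals, where $c_0$ is the universal constant of Lemma 7.2. Let $V$ be the space of piecewise polynomials of degree less than $\beta$ on this partition, extended by zero outside $D$. Let $\hat f$ minimize
$$\sum_{i,j}A_{ij}\,(Y_i-q(X_i))(Y_j-q(X_j))\qquad\text{over }q\in V.$$

*Step 3: cleaned responses, from the second block.* With the matrix $A$ of this block, let $\mathcal I=\{i:A_{ii}\ge m/(8n)\}$ and
$$Y_i^*=Y_i+\sum_{j\ne i}\frac{A_{ij}}{A_{ii}}\big(Y_j-\hat f(X_j)\big),\qquad i\in\mathcal I.\tag{3.2}$$

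**Remark 3.1** Working responses of the form (3.2), with the inverse covariance in place of $A$, underlie the estimator of Wang (2003). Here the inverse may be arbitrarily large or may not exist, and it is regularized at the level $\tau$ of the pilot error.

### 3.2 The estimator

Choose
$$N=\min(N_n,\varepsilon_n^{-2\beta/s}),\qquad m=N^{1/(2\beta+1)},\qquad K=2^J\le N^{1/(2\beta)}<2K.\tag{3.3}$$
Put $h=(n\varepsilon_n)^{-2}$, $k_h=(2h)^{-1}\mathbf 1_{[-h,h]}$, $b_1=n^{-1/(4\kappa+2)}$ and $\chi=\min(1,(\varrho/b_1-1)_+)$. We estimate $g^2$ from the first block by
$$W=\sum_{k\in\Lambda}\hat c_k\tilde\phi_k,\qquad \hat c_k=\frac1{n^2}\sum_{i=1}^n\sum_{j=n+1}^{2n}(\chi\phi_{J,k})(X_i)\,k_h(X_i-X_j).$$
Let $\mathcal LY^*$ be the piecewise linear interpolant of the points $(X_i,Y_i^*)$, $i\in\mathcal I$, extended by constants. Our estimator is
$$\hat\delta=\int_0^1W(x)\,(\mathcal LY^*)'(x)\,dx,\tag{3.4}$$
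clipped to $[-C_1C_2,C_1C_2]$, with $C_1,C_2$ as in Section 4. We set $\hat\delta=0$ if $\mathcal I$ is empty.

## 4 Model assumptions

### 4.1 Assumptions on $f$ and $g$

The parameters $\beta\ge3/2$, $\gamma\in(0,1]$, $\kappa\ge1$, $C_1$ and $C_2$ are known.

**H1.** With $q=\lceil\beta\rceil-1$, the functions $f,\ldots,f^{(q)}$ are bounded by $C_1$, and $|f^{(q)}(x)-f^{(q)}(y)|\le C_1|x-y|^{\beta-q}$.

**H2.** We have $|g(x)-g(y)|\le C_2|x-y|^\gamma$.

**H3.** We have $C_2^{-1}\varrho^\kappa\le g\le C_2\varrho^\kappa$ on $[0,1]$.

For the lower bounds, $C_2$ must exceed a constant depending only on $\kappa$. We assume this throughout.

### 4.2 Assumptions on the noise

**H4.** The sequence $(\xi_t)$ is centred, weakly stationary with variance at most one, and independent of the i.i.d. design.

The bound on the variance is a normalization. For a given law of the noise, $\mathcal R_n$ denotes the infimum, over estimators based on $n$ observations, of the maximal MAE under **H1**–**H3**.

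**Remark 4.1** Compared with Chesneau *et al.* (2013), we drop mixing, fourth moments and the differentiability of $g$. We add **H3** and require an i.i.d. design independent of the whole noise sequence. Their two simulated designs satisfy **H3**, with $\kappa=1$ and $\kappa=2$.

## 5 Main results

### 5.1 The upper bound

The first proposition says that, in contrasts which ignore the time order, the cleaned responses behave as if the noise were white with variance $n/m^{2\beta+1}$. Let $g_D$ be the density of $X_1$ given $X_1\in D$, and $\mathbb V_D$ the variance under $g_D$.

**Proposition 5.1** *Assume **H1**, **H3**, **H4**, $m\le m_n$ and $n^\eta\le m\le n^{1-\eta}$ for some $\eta>0$. There is an event $\Omega$, determined by the design of the first block and the set $\mathcal J$ of the second, such that $\mathbb P(\Omega^c)\le Cn^{-2\beta}$, $\operatorname{Card}(\mathcal I)\ge n/4$ on $\Omega$, and the following hold.*

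- *We have $\mathbb E\big(\mathbf 1_\Omega\mathbb V_D(\hat f-f)\big)\le C\tau^2$.*
- *Let $p_i=p(X_i)$, where the function $p$ depends only on the first block and on the unordered set $\{X_i:i\in\mathcal I\}$. If $\sum_{i\in\mathcal I}p_i=0$, then*
$$\mathbb E\Big(\mathbf 1_\Omega\Big|\sum_{i\in\mathcal I}p_i\big(Y_i^*-f(X_i)\big)\Big|\Big)\le C\Big(\frac{n}{m^{2\beta+1}}\;\mathbb E\Big(\mathbf 1_\Omega\sum_{i\in\mathcal I}p_i^2\Big)\Big)^{1/2}.$$

**Proposition 5.2** *Assume **H1**–**H4** and (3.3).*

- *The function $W$ vanishes outside $U=\{x:\varrho(x)\ge\max(1/K,cb_1)\}$, and for $x\in U$,*
$$\mathbb E\big(W'(x)^2\big)\le C\varrho(x)^\kappa\big(K^{2-2\gamma}+K^3\varepsilon_n^2\big).$$
- *We have $\mathbb E\big|\int Wf'-\delta\big|\le C(K^{-s}+\varepsilon_n)$.*

**Theorem 5.1** *Assume **H1**–**H4**. The estimator (3.4), based on $4n$ observations, satisfies*
$$\mathbb E|\hat\delta-\delta|\le Cr_n.$$
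*The bound also holds if $\hat\delta$ and $r_n$ are computed from any stationary covariance of variance at most one whose matrix of order $2n$ dominates the true one.*

### 5.2 The lower bound

**Theorem 5.2** *Assume **H4** with Gaussian noise. Then $\mathcal R_n\ge c\,r_{2n}$.*

Thus, for every stationary Gaussian noise, Theorems 5.1 and 5.2 match up to constant factors in the risk and in the sample size.

The same quantity governs the estimation of $f$. Let $\mathcal Q_n$ be the minimax risk under **H1**–**H3** for the loss $\inf_{a\in\mathbb R}\int_{1/4}^{3/4}(\tilde f-f-a)^2$.

**Theorem 5.3** *Assume **H4** and let $\eta>0$. If $m_n\le n^{1-\eta}$, then $\mathcal Q_{2n}\le Cm_n^{-2\beta}$. If the noise is Gaussian and $m_{2n}\le n^{1-\eta}$, then $\mathcal Q_n\ge c\,m_{2n}^{-2\beta}$.*

### 5.3 The role of the spectral density

**Corollary 5.1** *Assume **H4** with Gaussian noise, and let $1/4\le\gamma<1$. If $\int1/S<\infty$, then $\mathcal R_n\asymp n^{-s/(2\beta)}$. Otherwise, $\mathcal R_n=o(n^{-s/(2\beta)})$.*

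For $\nu\ge1/2$, put
$$r_n(\nu)=\varepsilon_n+n^{-\frac{s}{2\beta}\cdot\frac{\nu(2\beta+1)}{\nu+\beta}}.$$

**Corollary 5.2** *Assume **H4** with Gaussian noise whose spectral measure is absolutely continuous, with $S(\omega)\asymp|\omega|^{2\nu}$ on $[-\pi,\pi]$.*

- *If $\nu=1/2$, then $\mathcal R_n\asymp\varepsilon_n+(n\ln n)^{-s/(2\beta)}$.*
- *If $\nu>1/2$, then $\mathcal R_n\asymp r_n(\nu)$ and $\mathcal Q_n\asymp n^{-2\nu\beta/(\nu+\beta)}$. In particular, $\mathcal R_n=O(1/\sqrt n)$ if and only if*
$$\gamma\ge\max\Big(\frac14,\;1-\frac{\beta^2(2\nu-1)}{\nu(2\beta+1)}\Big).$$

At a logarithmic cost, the order $\nu$ need not be known.

**Corollary 5.3** *Fix $\bar\nu>1/2$. There is an estimator $\tilde\delta$, based on $4n$ observations, with the following property. If **H1**–**H4** hold and the spectral measure is absolutely continuous with $S(\omega)\le|\omega/\pi|^{2\nu}$ for some unknown $\nu\in[1/2,\bar\nu]$, then*
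$$\mathbb P\big(|\tilde\delta-\delta|>Cr_n(\nu)\ln^2n\big)\le C/\ln n.$$

## 6 Examples

Table 1 gives the exponent $e$ such that $\mathcal R_n\asymp n^{-e}$, for $\beta=3/2$ and Gaussian noise.

*Table 1: Minimax exponents.*

| Noise | $\gamma=1/4$ | $\gamma=1/2$ | $\gamma=1$ |
|---|---|---|---|
| White, stationary AR(1), or long-memory fractional noise | 1/4 | 1/3 | 1/2 |
| First difference of white noise | 2/5 | 1/2 | 1/2 |
| Second difference of white noise | 1/2 | 1/2 | 1/2 |

Differenced noise arises when the response is the increment of a quantity measured with error. The speed of mixing does not predict the rate. The first row contains both independent noise and noise that is not strongly mixing, while the noise in the second row is 1-dependent.

## Conclusion

For the models considered, a Gaussian noise affects the minimax rate for $\delta$ only through $N_n$. Dependence never worsens this rate, and it can improve it by a power of $n$. We have not treated $\beta<3/2$, designs outside **H3**, or adaptation to a completely unknown covariance.

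## 7 Proofs

### 7.1 On the construction of $\hat\delta$

We use the following fact twice.

**(F)** If $M$ is positive definite, the inverse of a principal submatrix of $M$, padded with zeros, is at most $M^{-1}$.

It follows by restricting $y$ in the formula $x^\top M^{-1}x=\max_y(2x^\top y-y^\top My)$.

**Proof of Proposition 3.1**

The first two claims follow from the choice of $P$. Let $M=\Sigma_{2n}+\tau^2I$. Since $m\le m_n$, we have $T_n(\tau)\ge m$. Stationarity and (F) therefore give $A\preceq\bar A\preceq\tau^2M^{-1}$. Hence $A^{1/2}MA^{1/2}\preceq\tau^2I$, which yields the two matrix inequalities in (3.1).

Next, $\operatorname{tr}\bar A=m$, and $n\bar A_{ii}$ is a sum of distinct diagonal entries of $A^\circ$, so $\bar A_{ii}\le m/n$. This proves (3.1).

Since $\|\bar A\|\le1$, we have $\operatorname{tr}A\ge m-\operatorname{Card}(\mathcal J^c)-1$. Finally, the indices with $A_{ii}<m/(8n)$ contribute at most $m/4$ to the trace, and each other index contributes at most $m/n$. $\square$

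We also record some inequalities between the parameters:
$$\varepsilon_n\ge n^{-(2\gamma+1)/3},\qquad s\ge\gamma+\frac12,\qquad\frac{s(2\beta+1)}{2\beta}\ge\frac{4\gamma+2}{3}.\tag{7.1}$$
The first is clear for $\gamma\ge1/4$, and for $\gamma<1/4$ it amounts to $(1-4\gamma)(1-2\gamma)\ge0$. In the other two, the left side increases with $\beta$ and equality holds at $\beta=3/2$. With (2.1), they show that the choice (3.3) satisfies, for some $\eta>0$,
$$n^\eta\le m\le n^{1/2},\qquad K\le n^{2/3},\qquad K^{-s}\asymp r_n.\tag{7.2}$$

### 7.2 Auxiliary lemmas

The next lemma is the spectrum universality theorem of Brailovskaya and van Handel (2024).

**Lemma 7.1** *Let $Z=Z_0+\sum_iZ_i$ be a self-adjoint matrix of order $q$, where $Z_0$ is deterministic and the $Z_i$ are independent, centred and self-adjoint with $\|Z_i\|\le R$. Let $G$ be an independent self-adjoint matrix whose entries are jointly Gaussian with the same means and covariances. Put*
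$$\sigma^2=\|\mathbb E(Z-Z_0)^2\|,\qquad\sigma_*^2=\sup_{|x|=|y|=1}\mathbb E|\langle x,(Z-Z_0)y\rangle|^2.$$
*For $t\ge0$, with probability at least $1-qe^{-t}$, the Hausdorff distance between the spectra of $Z$ and $G$ is at most $C(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)$, where $C$ is universal.*

Chenakkod *et al.* (2024) used this theorem to bound the smallest singular value of sparse embeddings. We use it in the same way.

**Lemma 7.2** *There is a universal constant $c_0\in(0,1/2)$ with the following property. Let $\eta>0$ and $n^\eta\le m\le n$. Let $A$ be a deterministic matrix of order $\ell\le2n$ with $0\preceq A\preceq I$ and $\operatorname{tr}A\le m$. Let $\Phi$ be an $\ell\times d$ matrix whose rows $\Phi_i$ are i.i.d., centred, with identity covariance, and satisfy $A_{ii}|\Phi_i|^2\le mn^{-\eta}$. Then, with probability at least $1-n^{-2\beta}$:*

*(a) if $\operatorname{tr}A\ge m/2$ and $d\le c_0m$, then $\Phi^\top A\Phi\succeq cmI$;*

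*(b) if $d=\lceil m/c_0\rceil$, then $I-A+d^{-1}A^{1/2}\Phi\Phi^\top A^{1/2}\succeq cI$.*

**Proof.** Put $H=A^{1/2}\Phi$ in case (a), and $H=\big(A^{1/2}\Phi,\ \sqrt d\,(I-A)^{1/2}\big)^\top$ in case (b). In both cases $H$ has at least as many rows as columns, and we must show that its smallest singular value is at least $c\sqrt m$.

Suppose first that $\Phi$ has i.i.d. standard Gaussian entries. In case (a), Bernstein's inequality gives, for each unit vector $x$,
$$\mathbb P\big(|x^\top\Phi^\top A\Phi x-\operatorname{tr}A|>\operatorname{tr}A/4\big)\le2e^{-cm}.$$
A $1/4$-net of the sphere with at most $9^d$ points then yields $H^\top H\succeq(m/4)I$ with probability at least $1-2e^{-cm/2}$, if $c_0$ is small.

In case (b), $\hat A=d^{-1}A^{1/2}\Phi\Phi^\top A^{1/2}$ is the sample covariance of $d$ independent $N(0,A)$ vectors. Koltchinskii and Lounici (2017) show that, for $t\ge1$ and with probability at least $1-e^{-t}$,
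$$\|\hat A-A\|\le C\|A\|(\sqrt z+z),\qquad z=(\operatorname{tr}A/\|A\|+t)/d.$$
For $t=m$ the right side is at most $C\sqrt{c_0}$, which is at most $1/2$ if $c_0$ is small. Again $H^\top H\succeq(m/4)I$.

For general $\Phi$, consider
$$Z=\begin{pmatrix}\sqrt m\,I&H\\H^\top&0\end{pmatrix}.$$
Its eigenvalues are $(\sqrt m\pm\sqrt{m+4\varsigma^2})/2$, where $\varsigma$ ranges over the singular values of $H$, and possibly $\sqrt m$. In the Gaussian case they all have modulus at least $\sqrt m/5$ on the events above.

The random part of $Z$ is a sum of independent terms, one for each row of $\Phi$, with $\sigma^2\le\max(d,m)\le Cm$, $\sigma_*\le2$ and $R^2\le mn^{-\eta}$. Apply Lemma 7.1 with $t=(2\beta+2)\ln n$. The Hausdorff distance is $o(\sqrt m)$, so with the required probability all eigenvalues of $Z$ have modulus at least $\sqrt m/6$. Since $(\sqrt{m+4\varsigma^2}-\sqrt m)/2\le\varsigma$, every $\varsigma$ is then at least $\sqrt m/6$. $\square$

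The last lemma bounds a permutation statistic of the kind studied by Daniels (1944).

**Lemma 7.3** *Let $\ell\ge4$, let $\pi$ be a uniform permutation of $\{1,\ldots,\ell\}$, and let $p,u,\zeta\in\mathbb R^\ell$ with $\sum p_i=\sum u_i=0$. For every matrix $B$,*
$$\mathbb E\Big(\sum_ip_{\pi(i)}\Big(\zeta_i+\sum_{j\ne i}B_{ij}u_{\pi(j)}\Big)\Big)^2\le C|p|^2\Big(\frac{|\zeta|^2}{\ell}+\frac{\|B\|_F^2|u|^2}{\ell^2}\Big).$$

**Proof.** The vector $(p_{\pi(i)})_i$ is centred with covariance $|p|^2(\ell-1)^{-1}(I-\mathbf 1\mathbf 1^\top/\ell)$. This handles the term in $\zeta$.

Expand the square of the other term, and consider a quadruple $(i,j,i',j')$ with $i\ne j$, $i'\ne j'$ and $r\in\{2,3,4\}$ distinct entries. The moment $\mathbb E(p_{\pi(i)}u_{\pi(j)}p_{\pi(i')}u_{\pi(j')})$ is $(\ell-r)!/\ell!$ times a sum over $r$ distinct indices. By inclusion–exclusion, this sum is a fixed linear combination of products of unrestricted sums.

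The products containing $\sum p_k$ or $\sum u_k$ vanish. The others are $|p|^2|u|^2$, $(\sum p_ku_k)^2$ and $\sum p_k^2u_k^2$. Hence the moment has modulus at most $C\ell^{-r}|p|^2|u|^2$. Finally, $2|B_{ij}B_{i'j'}|\le B_{ij}^2+B_{i'j'}^2$ shows that the sum of $|B_{ij}B_{i'j'}|$ over these quadruples is at most $C\ell^{r-2}\|B\|_F^2$. $\square$

### 7.3 Proof of the upper bound

**Proof of Proposition 5.1**

In each block, $\operatorname{Card}(\mathcal J^c)$ is binomial with mean at most
$$Cnb^{\kappa+1}=Cm(m/n)^{1/(2\kappa+1)}=o(m).$$
It is therefore at most $m/2-1$ outside an event of probability $e^{-cm}$. We condition on two sets $\mathcal J$ satisfying this bound. The weight matrices are then fixed, and the retained design points are i.i.d. with density $g_D\ge cb^\kappa$, independently of the noise.

*The pilot.* Let $\varphi=(\varphi_1,\ldots,\varphi_d)$ be an orthonormal basis, in $\mathbb L^2(g_D)$, of the centred elements of $V$. Then $d\le c_0m$. Every $q\in V$ satisfies $\sup q^2\le Cm\int_Dq^2$, so $|\varphi(x)|^2\le Cmb^{-\kappa}$ and
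$$A_{ii}|\varphi(X_i)|^2\le Cm(m/n)^{1/(2\kappa+1)}.$$
Lemma 7.2(a), with a smaller $\eta$, applies to the matrix $\Phi$ with rows $\varphi(X_i)$, $i\in\mathcal J$. Let $\Omega$ be the event that $\Phi^\top A\Phi\succeq cmI$ and that both sets $\mathcal J$ satisfy the bound above.

On $D$, write $f=a+\varphi^\top\theta+e$ with $e$ orthogonal to $V$. By Taylor's formula, $\int e^2g_D\le C\tau^2$. Write also $\hat f=\hat a+\varphi^\top\hat\theta$. Since $A\mathbf 1=0$, the vector $A^{1/2}\Phi(\hat\theta-\theta)$ is the orthogonal projection of $A^{1/2}(\xi+e(X))$ on the range of $A^{1/2}\Phi$.

Given the design, (3.1) shows that the projection of $A^{1/2}\xi$ has mean squared norm at most $d\tau^2$. The $e(X_i)$ are i.i.d. and centred, so $\mathbb E|A^{1/2}e(X)|^2\le Cm\tau^2$. Therefore $\mathbb E(\mathbf 1_\Omega|\hat\theta-\theta|^2)\le C\tau^2$, which proves the first point.

*The contrasts.* In the second block, put $B_{ij}=A_{ij}/A_{ii}$ for $i\in\mathcal I$ and $j\in\mathcal J$. By (3.1), $A^2\preceq A$ and $A\Sigma_{2n}A\preceq\tau^2A$. Hence
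$$\sum_jB_{ij}^2\le\frac{8n}m,\qquad\mathbb E\Big(\sum_jB_{ij}\xi_j\Big)^2\le\frac{8n\tau^2}m.\tag{7.3}$$
With $u=f-\hat f$, we have
$$Y_i^*-f(X_i)=\sum_jB_{ij}\xi_j+\sum_{j\ne i}B_{ij}u(X_j).$$
Since $\sum_{j\ne i}B_{ij}=-1$ and $\sum p_i=0$, adding a constant to $u$ does not change the contrast. We may thus assume $\int ug_D=0$.

Let $\bar u$ be the average of $u(X_j)$ over $\mathcal I$, and put $u_j=u(X_j)-\bar u$ for $j\in\mathcal I$. Then
$$Y_i^*-f(X_i)=\zeta_i+\sum_{j\in\mathcal I\setminus\{i\}}B_{ij}u_j,$$
where
$$\zeta_i=\sum_jB_{ij}\xi_j+\sum_{j\in\mathcal J\setminus\mathcal I}B_{ij}u(X_j)+\bar u\sum_{j\in\mathcal I\setminus\{i\}}B_{ij}.$$
Condition on the noise and on the whole design, except for the order of the points $(X_i)_{i\in\mathcal I}$. This fixes $\zeta$, and the order is uniform. By Lemma 7.3 and (7.3), the conditional second moment of the contrast is at most $C|p|^2\Xi$, where
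$$\Xi=\frac{|\zeta|^2}{n}+\frac1m\sum_{j\in\mathcal I}u_j^2.$$

Given the first block, the $u(X_j)$ are i.i.d. and centred. By (7.3) and the Cauchy–Schwarz inequality, the last two terms of $\zeta_i$ each have conditional second moment at most $(8n/m)\mathbb V_D(u)$. Using (7.3) for the first term of $\zeta_i$, and then the first point, we obtain
$$\mathbb E(\mathbf 1_\Omega\Xi)\le Cn\tau^2/m=Cn/m^{2\beta+1}.$$
The Cauchy–Schwarz inequality, applied to $\mathbb E(\mathbf 1_\Omega|p|\sqrt\Xi)$, ends the proof. $\square$

**Proof of Proposition 5.2**

Extend $g$ by zero, and extend $f$ to a compactly supported function with $\beta$-Hölder norm at most $C$. Put $g_h=k_h*g$ and $w=\chi gg_h$. The functions $g_h$ and $\chi g$ are $\gamma$-Hölder on $\mathbb R$ with constant $C$. For $\chi g$, note that $\chi$ is $b_1^{-1}$-Lipschitz and that $g\le Cb_1$ wherever $\chi<1$.

For a bounded function $q$, let
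$$Z(q)=n^{-2}\sum_{i\le n<j\le2n}q(X_i)k_h(X_i-X_j).$$
Its mean is $\int qgg_h$. The variance formula for two-sample $U$-statistics gives
$$\mathbb V(Z(q))\le\frac1n\int q^2g_h^2g+\frac1n\int(k_h*(qg))^2g+\frac{C}{n^2h}\int q^2g\le C\varepsilon_n^2\int q^2g.\tag{7.4}$$
In particular, $\hat c_k=Z(\chi\phi_{J,k})$ has mean $c_k=\int w\phi_{J,k}$.

*The first point.* If $\hat c_k\ne0$, the support of $\phi_{J,k}$ meets $\{\varrho\ge b_1\}$. On the support of $\tilde\phi_k$ we then have $\varrho\ge\max(1/K,b_1-C/K)\ge cb_1$.

Fix $x\in U$. Since $h\le1/K\le\varrho(x)$, both $g$ and $g_h$ are at most $C\varrho(x)^\kappa$ within distance $C/K$ of $x$. Only boundedly many terms contribute to $W'(x)$, and $|\tilde\phi_k'|\le CK^{3/2}$. By (7.4),
$$\mathbb V(W'(x))\le CK^3\varepsilon_n^2\varrho(x)^\kappa.$$

If $K\varrho(x)$ exceeds a large constant, only unmodified functions contribute, and these reproduce constants. Then $|\mathbb EW'(x)|$ is at most $CK$ times the oscillation of $w$ within distance $C/K$ of $x$. This is at most $CK^{1-\gamma}\varrho(x)^\kappa$. Otherwise $\varrho(x)\asymp1/K$, and
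$$|\mathbb EW'(x)|\le CK^{1-2\kappa}\le CK^{1-\gamma}\varrho(x)^\kappa.$$
The first point follows.

*The second point.* We have $\int Wf'=Z(q)$ with $q=\chi\sum_k(\int\tilde\phi_kf')\phi_{J,k}$, and $|q|\le C$. By (7.4), its variance is at most $C\varepsilon_n^2$. Its bias is the sum of four terms.

The boundary modification affects boundedly many $k$. For these, $|c_k|\le CK^{-2\kappa-1/2}$, and the matching of moments gives $|\int(\tilde\phi_k-\phi_{J,k})f'|\le CK^{1/2-\beta}$. This term is $O(K^{-\beta-2\kappa})$.

The wavelet truncation contributes at most
$$\sum_{j\ge J}\sum_k\Big|\int w\psi_{j,k}\int f'\psi_{j,k}\Big|\le C\sum_{j\ge J}2^j\,2^{-j(\gamma+1/2)}\,2^{-j(\beta-1/2)}\le CK^{-s}.$$

The function $F=\chi gf'$ is $\min(\gamma,1/2)$-Hölder, so by symmetry of $k_h$,
$$\Big|\int F(g_h-g)\Big|=\frac12\Big|\iint k_h(x-y)(F(x)-F(y))(g(x)-g(y))\,dx\,dy\Big|\le Ch^{\gamma+\min(\gamma,1/2)}\le C\varepsilon_n.$$

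Finally, $|\int(1-\chi)g^2f'|\le Cb_1^{2\kappa+1}=C/\sqrt n$. $\square$

**Proof of Theorem 5.1**

Since $|\delta|\le C_1C_2$, clipping does not increase the error, and $\Omega^c$ contributes at most $Cn^{-2\beta}$.

Let $L_i$, $i\in\mathcal I$, be the hat functions of the interpolation. They are nonnegative and sum to one. Before clipping, $\hat\delta=\sum p_iY_i^*$ with $p_i=-\int W'L_i$. These weights satisfy the conditions of Proposition 5.1. Writing $\mathcal Lf=\sum f(X_i)L_i$, the error is $E_1+E_2+E_3$, where
$$E_1=\sum_{i\in\mathcal I}p_i(Y_i^*-f(X_i)),\qquad E_2=\int W'(f-\mathcal Lf),\qquad E_3=\int Wf'-\delta.$$

For $x\in U$, let $\Delta(x)$ be the smallest $t$ such that each of $[x-t,x)$ and $(x,x+t]$ contains two of the points $X_i$, $i\in\mathcal I$. Put $\Delta(x)=1$ if there is no such $t$. Condition on the first block and on the set $\mathcal J$ of the second, and suppose that $\Omega$ holds.

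By (7.2), $b\le b_1^2$. So for $t\le\varrho(x)/2$ both intervals lie in $D$, and $\mathbb P(\Delta(x)>t)\le Ce^{-cnt\varrho(x)^\kappa}$. Since $n\varrho(x)^{\kappa+1}\ge c\sqrt n$, we obtain the conditional bounds
$$\mathbb E\Delta(x)\le\frac{C}{n\varrho(x)^\kappa},\qquad\mathbb E\Delta(x)^3\le\frac{C}{(n\varrho(x)^\kappa)^3}\le Cn^{-9/4}.\tag{7.5}$$

*Upper bound for $E_1$.* We have $p_i^2\le\int L_i\cdot\int W'^2L_i$, and $\int L_i\le2\Delta(x)$ whenever $L_i(x)>0$. Hence $\sum p_i^2\le2\int W'^2\Delta$. Propositions 5.1 and 5.2, (7.5) and $N\ge K^{2\beta}\ge K^3$ give
$$\mathbb E(\mathbf 1_\Omega|E_1|)\le C\Big(\frac{K^{2-2\gamma}+K^3\varepsilon_n^2}{N}\Big)^{1/2}\le C(K^{-s}+\varepsilon_n).$$

*Upper bound for $E_2$.* Since $f'$ is $1/2$-Hölder, $|f-\mathcal Lf|\le C\Delta^{3/2}$ on $U$. By (7.1) and (7.2), $K^{2-2\gamma}+K^3\varepsilon_n^2\le2n^2\varepsilon_n^2$. The Cauchy–Schwarz inequality and (7.5) give
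$$\mathbb E(\mathbf 1_\Omega|E_2|)\le Cn\varepsilon_n\,n^{-9/8}\le C\varepsilon_n.$$

*Upper bound for $E_3$.* This is the second point of Proposition 5.2.

Since $K^{-s}\asymp r_n$, the bound follows. The true covariance entered only through the inequality $A^{1/2}\Sigma_{2n}A^{1/2}\preceq\tau^2I$, which persists for a smaller matrix. This proves the last claim. $\square$

### 7.4 Proof of the lower bounds

Fix a Lipschitz density $g_0\asymp\varrho^\kappa$ that equals $1$ on $[1/4,3/4]$. On this interval we use the variable $t=2x-1/2\in[0,1]$, and functions of $t$ are extended by zero elsewhere. Fix also a nonzero, even, $1$-periodic $\mathcal C^\infty$ function $\Theta$ that vanishes near the integers, has mean zero and satisfies $|\Theta|\le1$.

Put $m=m_{2n}$, $\tau=m^{-\beta}$ and $d=\lceil m/c_0\rceil$. Let
$$g=g_0+a\,\Theta(Kt),$$
where $0\le a\le1/2$ and $K$ is a multiple of $d$. Cut $[0,1]$ into $d$ equal cells in the variable $t$. Let $\varphi_k$ be the restriction of $\Theta'(d\,t)$ to the $k$-th cell, normalized in $\mathbb L^2(g)$. About the centre of each cell, $\varphi_k$ is odd and $g$ is even. Thus $\varphi(X_1)$ is centred with identity covariance, and $|\varphi|^2\le Cd$.

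Let $z_1,\ldots,z_d$ be i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$, and put
$$f_z=c_1\tau d^{-1/2}\sum_kz_k\varphi_k.$$
We fix $c_1\in(0,1)$ so small that $f_z$ always satisfies **H1** with $C_1/2$. The next lemma shows that this random function masks a signal as well as an added white noise of variance $\tau^2$ would.

**Lemma 7.4** *Suppose that the noise is Gaussian and $m\le n^{1-\eta}$. Let $f_0,f_1$ be bounded functions with $\int(f_1-f_0)g=0$. Let $\mathbb P_j$ be the law of $n$ observations with regression function $f_j+f_z$, averaged over $z$. Then*
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le n^{-2\beta}+C\Big(m^{2\beta+1}\int(f_1-f_0)^2g\Big)^{1/2}.$$

**Proof.** Put $M=\Sigma_n+\tau^2I$ and $A=\tau^2M^{-1}$. By stationarity and (F), $A_{ii}$ is at most each of the diagonal entries $i,\ldots,i+n$ of $\tau^2(\Sigma_{2n}+\tau^2I)^{-1}$. The latter matrix has trace $m$. Hence $A_{ii}\le m/n$ and $\operatorname{tr}A\le m$.

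Let $\Phi=(\varphi_k(X_i))_{i,k}$ and $\Psi=c_1\tau d^{-1/2}\Phi$. Lemma 7.2(b) applies, with a smaller $\eta$. Multiplying its conclusion on both sides by $M^{1/2}$ shows that, with probability at least $1-n^{-2\beta}$,
$$\Sigma_n+\Psi\Psi^\top\succeq cM.\tag{7.6}$$

Fix a design satisfying (7.6). Put $y=(f_1-f_0)(X)$ and $x=(\Sigma_n+\Psi\Psi^\top)^{-1}y$. Write $\xi=\Sigma_n^{1/2}e$ with $e$ standard Gaussian. Under $\mathbb P_0$,
$$Y=f_0(X)+\Psi z+\Sigma_n^{1/2}e.$$
We obtain $\mathbb P_1$ by shifting $(z,e)$ by $(\Psi^\top x,\Sigma_n^{1/2}x)$. The squared norm of this shift is
$$y^\top(\Sigma_n+\Psi\Psi^\top)^{-1}y\le Cy^\top M^{-1}y.$$

The coordinates of $(z,e)$ are independent, and the square roots of their densities have square-integrable derivatives. The squared Hellinger distance is therefore at most $C$ times the squared norm of the shift. So the conditional total variation distance is at most $C(y^\top M^{-1}y)^{1/2}$.

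The coordinates of $y$ are i.i.d. and centred, so $\mathbb E(y^\top M^{-1}y)=\operatorname{tr}M^{-1}\int(f_1-f_0)^2g$. Since $\operatorname{tr}M^{-1}\le m^{2\beta+1}$, Jensen's inequality ends the proof. $\square$

**Proof of Theorem 5.2**

We use Le Cam's bound. If two priors put $\delta$ in sets at distance $\Delta$, and the resulting laws of the data are within $1/2$ in total variation, then $\mathcal R_n\ge\Delta/8$.

*The term $\varepsilon_n$.* This part is the classical argument for $\int g^2$ (Bickel and Ritov (1988)). Take $f(x)=C_1x$. Then $\delta=C_1\int g^2$, and the responses add no information about $g$.

Let $K=\lceil n^{2/(4\gamma+1)}\rceil$ and $a=K^{-\gamma}/2$. Add $a\Theta(Kt)$ to $g_0$, with an independent random sign on each of its $K$ periods. This increases $\int g^2$ by $ca^2$. With two independent sign vectors $\theta,\theta'$, the chi-square divergence from $g_0^{\otimes n}$ satisfies
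$$1+\chi^2=\mathbb E\Big(1+\frac{a^2\int_0^1\Theta^2}{2K}\sum_k\theta_k\theta_k'\Big)^n\le\exp\Big(\frac{n^2a^4}{8K}\Big)\le e^{1/128}.$$
Hence $\mathcal R_n\ge cn^{-4\gamma/(4\gamma+1)}$. Comparing the densities $g_0+a\Theta(t)$ for $a=1/4$ and $a=(1+n^{-1/2})/4$ gives $\mathcal R_n\ge c/\sqrt n$.

*The term $N_{2n}^{-s/(2\beta)}$.* If $m>\sqrt n$, this term is at most $\varepsilon_n$ by (7.1). Suppose that $m\le\sqrt n$. Let $K$ be the smallest multiple of $d$ above $m^{1+1/(2\beta)}$, so that $K\asymp N_{2n}^{1/(2\beta)}$. Take
$$a=K^{-\gamma}/2,\qquad f_0=0,\qquad f_1=c_2K^{-\beta}\Theta'(Kt).$$
Then $\int f_1g=0$. For $c_2$ small, **H1**–**H3** hold under both priors, and Lemma 7.4 gives $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le1/2$. An integration by parts yields
$$\Big|\int g^2f_1'\Big|=2c_2aK^{1-\beta}\int_0^1(1+a\Theta)\Theta'^2\ge cK^{-s}.$$

It remains to bound the effect of $f_z$ on $\delta$. In the variable $t$, the function $g^2$ is bounded and $1/K$-periodic, and $f_z$ is smooth with compact support in $(0,1)$. Subtract from $g^2$ its mean over a period, and integrate by parts $l$ times, using periodic primitives of mean zero. This gives
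$$\Big|\int g^2f_z'\Big|\le C_l\,\tau d\,(d/K)^l.$$
Since $d/K\asymp m^{-1/(2\beta)}$, the right side is $o(K^{-s})$ for a large fixed $l$. The two priors thus separate $\delta$ by $cK^{-s}$. $\square$

**Proof of Theorem 5.3**

For the upper bound, take the pilot with $m=m_n$. Centre it on $[1/4,3/4]$ and project it on the ball of radius $C_1$ of $\mathbb L^2([1/4,3/4])$. This makes the loss bounded and does not increase it. Since $g_D\ge c$ on that interval, Proposition 5.1 bounds the risk by $C(m_n^{-2\beta}+n^{-2\beta})$.

For the lower bound, take $a=0$. Let $e_k$ be the restriction of $c_2\tau\Theta(d\,t)$ to the $k$-th cell, and consider
$$f=f_z+\sum_k\theta_ke_k,\qquad\theta\in\{0,1\}^d.$$
The $e_k$ are orthogonal to each other, to the constants and to every $f_z$, and $\int e_k^2\asymp c_2^2m^{-2\beta-1}$. For $c_2$ small, Lemma 7.4 shows that neighbouring values of $\theta$ give laws within $1/2$ in total variation. Bessel's inequality and Assouad's lemma yield $\mathcal Q_n\ge c\,d\,m^{-2\beta-1}\ge c\,m^{-2\beta}$. $\square$

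### 7.5 Proof of the corollaries

Put $H(\tau)=(2\pi)^{-1}\int_{-\pi}^\pi(S+\tau^2)^{-1}$. Add to $\xi$ an independent white noise of variance $\tau^2$. The $i$-th diagonal entry of $(\Sigma_n+\tau^2I)^{-1}$ is the reciprocal of the mean squared error in the linear interpolation of the $i$-th value from the other $n-1$. By the interpolation formula of Kolmogorov (1941), this reciprocal increases to $H(\tau)$ as the window grows on both sides. Hence
$$T_n(\tau)\le n\tau^2H(\tau),\qquad\lim_{n\to\infty}\frac{T_n(\tau)}{n\tau^2}=H(\tau)\quad\text{for fixed }\tau.\tag{7.7}$$

**Proof of Corollary 5.1**

We have $N_n=\tau_n^{-2}T_n(\tau_n)$ with $\tau_n=m_n^{-\beta}\to0$, and $\tau^{-2}T_n(\tau)$ decreases in $\tau$. By (7.7) and monotone convergence,
$$N_n/n\to(2\pi)^{-1}\int1/S\in(0,\infty].$$
For $1/4\le\gamma<1$ we have $\varepsilon_n=o(n^{-s/(2\beta)})$. Theorems 5.1 and 5.2 give the result, since $\mathcal R_n$ is nonincreasing. $\square$

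**Proof of Corollary 5.2**

We first show that
$$\lambda_k\le C(k/n)^{2\nu},\qquad k\in\{1,\ldots,n\}.\tag{7.8}$$
Let $L=\lfloor n/k\rfloor$, and fix an integer $q\ge\nu$. Take a $\mathcal C^\infty$ function that is positive on $(0,1)$ and zero elsewhere, and sample it at the points $i/(L+1)$, $1\le i\le L$. Then $k$ disjoint translates of this vector span a $k$-dimensional subspace of $\mathbb R^n$.

For $x$ in this subspace, extended by zero, the $q$-th difference of $x$ has norm at most $CL^{-q}|x|$. By Hölder's inequality,
$$x^\top\Sigma_nx\le C\int|1-e^{i\omega}|^{2\nu}\Big|\sum_jx_je^{ij\omega}\Big|^2d\omega\le CL^{-2\nu}|x|^2.$$
The min–max principle gives (7.8).

By (7.7) and (7.8), for $n^{-\nu}\le\tau\le1/2$,
$$T_n(\tau)\asymp n\int_0^1\frac{\tau^2\,dx}{x^{2\nu}+\tau^2}\asymp\begin{cases}n\tau^2\ln(1/\tau),&\nu=1/2,\\ n\tau^{1/\nu},&\nu>1/2.\end{cases}$$
Solving $T_n(m^{-\beta})=m$ gives $N_n\asymp n\ln n$ in the first case and $m_n\asymp n^{\nu/(\nu+\beta)}$ in the second. Theorems 5.1, 5.2 and 5.3 give the rates. Comparing the two exponents in $r_n(\nu)$ with $1/2$ gives the condition on $\gamma$. $\square$

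**Proof of Corollary 5.3**

We use the method of Lepskii (1990). Consider the grid $\nu_l=1/2+l/\ln n\le\bar\nu$, $l\ge0$, and let $\hat\delta_l$ be the estimator (3.4) computed from the spectral density $|\omega/\pi|^{2\nu_l}$. The constant in (7.8) is uniform over this grid, so the corresponding $m_n$ is at least $cn^{\nu_l/(\nu_l+\beta)}$.

Let $l^*$ be the largest index with $\nu_{l^*}\le\nu$. By Theorem 5.1, $\mathbb E|\hat\delta_l-\delta|\le Cr_n(\nu_l)$ for $l\le l^*$. By Markov's inequality, with probability at least $1-C/\ln n$,
$$|\hat\delta_l-\delta|\le r_n(\nu_l)\ln^2n\qquad\text{for all }l\le l^*.$$

Let $\hat l$ be the largest $l$ such that $|\hat\delta_l-\hat\delta_k|\le2r_n(\nu_k)\ln^2n$ for all $k\le l$, and put $\tilde\delta=\hat\delta_{\hat l}$. Since $r_n(\cdot)$ is nonincreasing, on the event above we have $\hat l\ge l^*$, and hence $|\tilde\delta-\delta|\le3r_n(\nu_{l^*})\ln^2n$. Finally, $\nu-\nu_{l^*}\le1/\ln n$ implies $r_n(\nu_{l^*})\le Cr_n(\nu)$. $\square$
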